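# Minibatch Adam and RMSProp at the Edge of Mean-Square Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-batch Adam and RMSProp are observed to adjust their preconditioner until training is barely stable. It has not been known where the preconditioner goes under minibatch noise, or which notion of stochastic stability decides this. We answer the question for quadratic losses with nondegenerate noise, at an arbitrary constant learning rate $\lambda$, in the limit $\beta_2\to1$. We prove that (1) the preconditioner always becomes mean-square stable; (2) its stability margin is $\Theta(\lambda^{-2})$ for RMSProp, for Adam on Gaussian data, and for Adam on general data above a fixed batch size; (3) as the batch size grows, it converges to the dual solution of the max-cut semidefinite program, as a heuristic full-batch theory of RMSProp predicts; and (4) for RMSProp on Gaussian data, it is the unique minimizer of an explicit log-determinant potential at every batch size. In the last setting, the tail index of the weights tends to $2$ as the learning rate grows.

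## 1 Introduction

Adam (Kingma & Ba, 2015) divides each coordinate of its update by a running root mean square of the gradient. This creates a feedback loop. Small gradients enlarge the steps, large steps make the weights fluctuate, and the fluctuation enlarges the gradients. Cohen et al. (2022) found that in full-batch training the loop holds the preconditioned sharpness near $38/\lambda$. This is the stability threshold of the algorithm with momentum $0.9$ and a frozen preconditioner. They saw related behavior with minibatches but did not identify a threshold for that case. Cohen et al. (2025) argued informally that full-batch RMSProp selects its preconditioner by solving a convex program.

The minibatch problem has remained open. A random linear recursion has different thresholds for its mean, its second moment and its typical trajectory, so it is unclear even which edge to expect. Small-learning-rate theories cannot decide, since they operate far from every threshold.

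We start from an idea of Ziyin et al. (2022). Minibatch noise is an exact function of the weight fluctuation, and the fluctuation is an exact function of the noise, so the two can be solved for together at a finite, matrix-valued learning rate. We make the preconditioner a third unknown and prove that Adam obeys the resulting closed system.

Our **contributions** are: (1) a proof that minibatch Adam stabilizes itself, without projection or clipping; (2) the location of its edge of stability, with matching bounds on the distance to it; and (3) the preconditioner selected at large batch size, and at every batch size for RMSProp on Gaussian data. Sec. 2 fixes the setting and Sec. 3 reviews earlier work. Sec. 4 solves Gaussian regression and Sec. 5 treats general quadratic losses. Sec. 6 gives applications. Proofs are in the appendix, and Table 1 places the results.

**Table 1.** Descriptions of the preconditioner of Adam and RMSProp.

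| Learning rate | Full batch | Minibatch |
|---|---|---|
| Vanishing | Barakat & Bianchi (2021) | Malladi et al. (2022); Compagnoni et al. (2025) |
| Arbitrary | Cohen et al. (2022; 2025), empirical and heuristic | **This work** |

## 2 Background

We place the minimum at the origin.

**Definition 1.** In a *quadratic problem*, a random example has gradient $\hat Hw-\hat\xi$ at $w\in\mathbb R^D$. Here $\hat H$ is symmetric, $\mathbb E\hat H=H\succ0$ and $\mathbb E\hat\xi=0$. The excess loss is $L(w)=\frac12w^{\rm T}Hw$.

This covers least squares, and the second-order expansion of a finite-sum loss at a nondegenerate minimum. The pair $(\hat H,\hat\xi)$ may be dependent.

**Definition 2.** Let $g_t$ be the average gradient at $w_{t-1}$ of $S$ examples sampled independently. *Adam* is the Markov chain
$$m_t=\mu m_{t-1}+(1-\mu)g_t,\qquad v_t=(1-\epsilon)v_{t-1}+\epsilon g_t^2,\qquad w_t=w_{t-1}-\lambda\frac{m_t}{\sqrt{v_t}}\tag{1}$$
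on $\mathbb R^{2D}\times(0,\infty)^D$, with coordinatewise operations. Here $\lambda>0$, $\mu=\beta_1\in[0,1)$ and $\epsilon=1-\beta_2$. *RMSProp* is the case $\mu=0$. The *preconditioner* is $P={\rm diag}(p)$ with $p=\sqrt v/\lambda$.

We set the numerical stabilizer to zero and omit the bias corrections, which tend to one.

**Definition 3.** The *frozen chain* at $P$ is (1) with $\epsilon=0$. We call $P$ *stable* if, with $\hat\xi$ removed, the second moments of $(w_t,m_t)$ tend to zero from every start.

At a stable $P$ the frozen chain has a unique stationary law, and this law is centered. We write $\Sigma$ for the covariance of $w$ (the fluctuation), $C$ for the covariance of $g-Hw$ (the noise), and $J=\mathbb E[gg^{\rm T}]$. Then
$$J=H\Sigma H+C,\qquad C=\mathcal C(\Sigma)+C_0,\tag{2}$$
where $\mathcal C(X)=\frac1S\mathbb E[(\hat H-H)X(\hat H-H)]$ and $C_0=\frac1S\mathbb E[\hat\xi\hat\xi^{\rm T}]$.

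**Definition 4.** A *limit law* is a weak limit of stationary laws of (1) along a sequence $\epsilon\to0$, with the problem and $\lambda,\mu,S$ fixed.

Theorem 2 shows that limit laws exist and describe long runs from every initialization.

## 3 Related Works

**Edge of Stability.** Cohen et al. (2021) documented the phenomenon for gradient descent, and Damian et al. (2023) explained it through third derivatives of the loss. Adaptive methods can reach an edge even on a quadratic, because their preconditioner moves. The frozen comparison is due to Cohen et al. (2022). The link between RMSProp and the max-cut relaxation is due to Cohen et al. (2025), whose derivation is heuristic and assumes full batches.

**Stochastic Stability.** Mean-square stability of SGD was studied by Wu et al. (2018). Mulayoff & Michaeli (2024) found the exact threshold without momentum and asked whether SGD has a self-stabilizing mechanism. We answer the analogous question for adaptive methods. Other proposed criteria include the Lyapunov exponent (Chemnitz & Engel, 2025) and batch sharpness (Andreyev & Beneventano, 2024; Andreyev et al., 2026). Meterez et al. (2026) and Cai et al. (2026) examine the stochastic stability of local quadratic models of training. These criteria test a given linear recursion. We determine which recursion the optimizer selects.

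**Theory of Adam.** Convergence theorems bound the gradient norm (Défossez et al., 2022; Zhang et al., 2022) but do not identify the preconditioner. The continuous-time limits in Table 1 require vanishing steps. We know of no earlier theorem that locates the preconditioner of minibatch Adam relative to a stability threshold.

**Self-Consistent Noise.** The closest calculations concern natural gradient descent (Liu et al., 2021; Ziyin et al., 2022). There the learning-rate matrix is taken proportional to $C^{-1}$, stationarity is assumed, and a solution commuting with $H$ is exhibited. A diagonal preconditioner does not commute with $H$ in general. We must also prove that the algorithm follows the self-consistent equations.

## 4 The Preconditioner in Linear Regression

**Notation.** Put $b=\frac{1-\mu}{1+\mu}$ and $b_S=b+\frac1S$. Symmetric matrices carry the inner product $\langle X,Y\rangle={\rm Tr}[XY]$. The eigenvalues of $\tilde H=P^{-1/2}HP^{-1/2}$ are $h_1,\dots,h_D$.

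*Gaussian regression* is least squares with inputs $x\sim\mathcal N(0,H)$ and independent centered label noise of variance $\sigma^2>0$ and finite fourth moment.

### 4.1 Key Previous Results

In our normalization, the stationary equation of Liu et al. (2021) reads
$$H\Sigma P+P\Sigma H-\frac{1+\mu^2}{1-\mu^2}H\Sigma H+\frac{\mu}{1-\mu^2}\left(HP^{-1}H\Sigma P+P\Sigma HP^{-1}H\right)=C.\tag{3}$$
We rederive it in Appendix A. For Gaussian regression, Lemma 1 of Ziyin et al. (2022) closes the equation:
$$C=\frac1S\left(H\Sigma H+{\rm Tr}[H\Sigma]H+\sigma^2H\right).\tag{4}$$
Their solution assumes that $P$ commutes with $H$. A change of variables removes this assumption.

**Proposition 1.** *In Gaussian regression, $P$ is stable if and only if $2P\succ b_SH$ and*
$$\tau(P):=\sum_j\frac{h_j}{2-b_Sh_j}<S.$$
*In that case $\Sigma=\dfrac{\sigma^2}{S-\tau}\,(2P-b_SH)^{-1}$.*

### 4.2 The Preconditioner Selected by RMSProp

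**Theorem 1.** *Consider RMSProp on Gaussian regression, with any $H\succ0$, $S\ge1$ and $\lambda>0$. Among diagonal matrices with $2P\succ(1+\frac1S)H$, the potential*
$$U(P)=(S+1)\log\left(2\sigma^2+\lambda^2{\rm Tr}P\right)-\log\det\left(I-\frac{S+1}{2S}P^{-1}H\right)\tag{5}$$
*has a unique minimizer $P^*$, and $P^*$ is stable. The limit law is unique. Under it, $P=P^*$, the weights have the stationary law of the frozen chain, and $\mathbb EL=\frac{\lambda^2}4{\rm Tr}P^*$.*

**Remark.** The first term of (5) favors large steps. The second is a log-determinant barrier, as in an interior-point method, and its relative weight is $1/(S+1)$. The batch size therefore acts as an inverse barrier parameter.

## 5 Edge of Stability for Generic Settings

We now drop the Gaussian assumption. The following is assumed throughout.

**Assumption 1.** (Nondegenerate noise) $\hat H$ and $\hat\xi$ have finite fourth moments, and $\mathbb E[\hat\xi\hat\xi^{\rm T}]\succ0$. For every $i$ and every nonzero $(w,a)\in\mathbb R^D\times\mathbb R$, we have $\mathbb E(\hat Hw-a\hat\xi)_i^2>0$.

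In least squares, $\hat H=xx^{\rm T}$ and $\hat\xi=rx$, where $r$ is the residual at the optimum. The assumption holds for Gaussian regression. It also holds for every finite dataset with $H\succ0$ whose features and optimal residuals are all nonzero. Indeed, $\mathbb E[x_i^2(x^{\rm T}w-ar)^2]=0$ then forces $w^{\rm T}Hw+a^2\mathbb Er^2=0$.

Write (2) and (3) as $\mathcal L_P\Sigma=C_0$, where $\mathcal L_P=\mathcal A_P-\mathcal B_P$ and
$$\mathcal A_PX=HXP+PXH,$$
$$\mathcal B_PX=\frac{1+\mu^2}{1-\mu^2}HXH-\frac{\mu}{1-\mu^2}\left(HP^{-1}HXP+PXHP^{-1}H\right)+\mathcal C(X).$$
Both operators are self-adjoint on symmetric matrices, and $\mathcal A_P\succ0$. Define
$$\kappa(P)=\max_{X\ne0}\frac{\langle X,\mathcal B_PX\rangle}{\langle X,\mathcal A_PX\rangle}.$$

**Proposition 2.** *$P$ is stable if and only if $\kappa(P)<1$.*

For $\mu=0$ and scalar $P$, this is the criterion of Mulayoff & Michaeli (2024). Since $\kappa(P/k)=k\kappa(P)$, mean-square stability is lost exactly when the frozen steps are multiplied by $1/\kappa$. We call $1-\kappa$ the *stability margin*.

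**Theorem 2.** (Self-stabilization) *Fix any $\lambda>0$, $\mu\in[0,1)$ and $S\ge1$.*

1. *For all small $\epsilon$ and every initialization, the time-averaged laws of (1) are tight and their limit points are stationary. The stationary laws are tight uniformly in $\epsilon$, so limit laws exist.*
2. *Under every limit law, $\kappa(P)<1$ almost surely. Given $P$, the pair $(w,m)$ has the stationary law of the frozen chain.*
3. *There is a constant $K$, independent of $\lambda$, such that along any sequence of stationary chains defining a limit law,*
$$\lim_{T\to\infty}\liminf_{\epsilon\to0}\Pr\left(\max_{t\le T/\epsilon}\kappa(P_t)\ge1-K\lambda^{-2}\right)=1.$$

Thus Adam spends almost all its time inside the stable set, and at a large learning rate it comes close to the boundary on the time scale $1/(1-\beta_2)$. The next theorem shows that it stays close.

**Theorem 3.** (Edge of stability) *There is an $S_0$, depending only on the problem and $\mu$, with the following property. Suppose that*

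*(A) $\mu=0$, or (B) the problem is Gaussian regression, or (C) $S\ge S_0$.*

*Then there are $c,K>0$, independent of $\lambda$, such that for all $\lambda\ge1$ and every limit law,*
$$c\lambda^{-2}\le1-\kappa(P)\le K\lambda^{-2}\qquad\text{almost surely.}\tag{6}$$

To say where on the edge Adam settles, consider the max-cut relaxation (Goemans & Williamson, 1995) and its rescaled dual:
$${\rm SDP}(H)=\max\{{\rm Tr}[HZ]:Z\succeq0,\ Z_{ii}=1\},$$
$$P^\infty=\arg\min\{{\rm Tr}P:P\text{ diagonal},\ 2P\succeq bH\}.\tag{7}$$
Both programs are strictly feasible, so both optima are attained and $2{\rm Tr}P^\infty=b\,{\rm SDP}(H)$. The minimizer is unique (Appendix E.1).

**Theorem 4.** (Large batches) *Fix the problem, $\lambda$ and $\mu$. As $S\to\infty$, uniformly over limit laws,*
$$\mathbb E\|P-P^\infty\|_F=O(S^{-1/2}),\qquad\mathbb E\,{\rm Tr}P={\rm Tr}P^\infty+O(S^{-1}),$$
$$\mathbb EL=\frac{b^2\lambda^2}{8}{\rm SDP}(H)+O(S^{-1}).$$
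*Whenever one of (A)–(C) holds, $\mathbb EL\ge\frac{b^2\lambda^2}8{\rm SDP}(H)$.*

**Remark.** For $\mu=0$, (7) is the preconditioner that Cohen et al. (2025) predict at zero mean gradient. Theorem 4 proves this prediction in the iterated limit $\beta_2\to1$, $S\to\infty$, and extends it to momentum.

The proofs pass through the slow equation
$$\dot v_i=J_{ii}(P)-v_i.\tag{8}$$
Standard averaging theorems do not apply directly, because the right side is undefined at unstable $P$ and nothing in (1) excludes such $P$. We first prove a moment bound that is uniform in $\epsilon$. It forces limit laws onto the open stable set, where averaging is valid.

## 6 Applications

### 6.1 The Minibatch Version of the $38/\lambda$ Rule

The matrix $2P^\infty-bH$ is singular. By Theorem 4, $\max_jh_j\to2/b$ in probability as $S\to\infty$, and $2/b=38$ when $\mu=0.9$. This recovers the value reported by Cohen et al. (2022).

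For Gaussian regression at a finite batch size, Proposition 1 and Theorem 3 replace that rule by
$$\sum_j\frac{h_j}{2-(b+1/S)h_j}=S-O(\lambda^{-2}).$$
The top eigenvalue stays below $2/(b+2/S)$. When all the $h_j$ are small, the rule becomes ${\rm Tr}[P^{-1}H]\approx2S$. Adam can therefore be at its edge while its preconditioned sharpness is far below the full-batch value.

### 6.2 Failure of the Square-Root Scaling Rule

The rule $\lambda\propto\sqrt S$ preserves the diffusion limit of Adam (Malladi et al., 2022). Theorem 4 shows that it cannot preserve the stationary loss indefinitely: there is a floor proportional to $\lambda^2$ that no batch size removes.

For RMSProp with $H=hI$, Theorem 1 gives $p\,[2Sp-(S+D+1)h]=2\sigma^2h/\lambda^2$. Hence
$$\mathbb EL=\frac D{16}\left(\theta+\sqrt{\theta^2+16\sigma^2h\,\frac{\lambda^2}S}\right),\qquad\theta=(S+D+1)\,h\,\frac{\lambda^2}S.$$
Up to a relative error $O(S/D)$, this depends on $\lambda$ and $S$ only through $\lambda^2/S$.

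### 6.3 A Self-Tuned Power-Law Tail

For SGD, the tail index of the weights varies with the learning rate and batch size (Gürbüzbalaban et al., 2021; Ziyin et al., 2022). RMSProp drives it to a universal value.

**Corollary 1.** *In the setting of Theorem 1, let $\beta(\lambda)=\sup\{k:\mathbb E\|w\|^k<\infty\}$ under the limit law. Then $\beta(\lambda)\ge2$, and $\beta(\lambda)\to2$ as $\lambda\to\infty$. Moreover, there is a $\delta>0$ such that, for all large $\lambda$, the frozen chain at $P^*/(1+\delta)$ with $\hat\xi$ removed converges to zero almost surely.*

The margin for almost-sure stability thus stays positive while the mean-square margin vanishes. The edge that RMSProp finds is the mean-square one.

## 7 Outlook

We have located the stochastic edge of stability of Adam and RMSProp on quadratic losses. The results have three limitations. First, they take $\beta_2\to1$ before any other limit and give no rate in $\beta_2$. They do not cover exact interpolation or exact full-batch training, and the expectations are those of the limit law. Second, for Adam with small batches on non-Gaussian data we prove Theorem 2 but not (6). Third, we prove uniqueness of the preconditioner at a finite batch size only in the setting of Theorem 1. Removing these restrictions, and allowing the Hessian to evolve, are natural next steps.

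---

# Appendix

Put $\tilde\Sigma=P^{1/2}\Sigma P^{1/2}$, $\tilde C=P^{-1/2}CP^{-1/2}$ and $\tilde J=P^{-1/2}JP^{-1/2}$. The index $i$ refers to the original coordinates. The indices $j,k$ on a matrix refer to an eigenbasis of $\tilde H$. The symbol $\lesssim$ hides constants depending only on the problem, $\mu$ and $S$.

We use the Perron–Frobenius theorem for cones (Berman & Plemmons, 1994): a linear map preserving the positive semidefinite (PSD) cone has a nonzero PSD eigenvector whose eigenvalue is its spectral radius.

## A The Frozen Chain

### A.1 Proof of Proposition 2

Use the state $(\tilde w_t,\tilde w_{t-1})$, where $\tilde w=P^{1/2}w$ and $w_{t-1}=w_t+P^{-1}m_t$. With $\alpha_j=1+\mu-(1-\mu)h_j$,
$$\tilde w_{t+1,j}=\alpha_j\tilde w_{t,j}-\mu\tilde w_{t-1,j}-(1-\mu)\left[P^{-1/2}(g_{t+1}-Hw_t)\right]_j.$$
With $\hat\xi$ removed, second moments evolve by $\mathcal T=\mathcal T_0+\mathcal T_1$. Here $\mathcal T_0$ comes from the mean recursion and $\mathcal T_1$ from $\mathcal C$. Both preserve the PSD cone. Stability means that $\mathcal T$ has spectral radius below one.

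A symmetric fixed point of the second-moment recursion has equal diagonal blocks $\tilde\Sigma$ and an off-diagonal block $R$ satisfying
$$R_{jk}=\alpha_j\tilde\Sigma_{jk}-\mu R_{kj},$$
$$\tilde\Sigma_{jk}=(\alpha_j\alpha_k+\mu^2)\tilde\Sigma_{jk}-\mu(\alpha_jR_{jk}+\alpha_kR_{kj})+(1-\mu)^2\tilde C_{jk}.$$
The first equation gives $R_{jk}=\frac{\alpha_j-\mu\alpha_k}{1-\mu^2}\tilde\Sigma_{jk}$. Substitution yields
$$\left[h_j+h_k-bh_jh_k+\frac\mu{1-\mu^2}(h_j-h_k)^2\right]\tilde\Sigma_{jk}=\tilde C_{jk},\tag{9}$$
which is (3). In particular, $1$ is an eigenvalue of $\mathcal T$ if and only if $\mathcal L_P$ is singular.

The same equivalence holds for the system $(P,s)$ in which $\mathcal C$ is replaced by $s\mathcal C$, $0\le s\le1$. Its spectral radius is nondecreasing in $s$. The system $(P,0)$ is stable exactly when all $|\alpha_j|<1+\mu$, that is, when all $h_j<2/b$. For a large scalar $k_0$, the operator $\mathcal L$ of $(k_0P,s)$ is positive definite for every $s$.

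Suppose $P$ is stable. Every system on the path $(P,1)\to(P,0)\to(k_0P,0)$ is stable, so $\mathcal L$ is nonsingular along it. It is self-adjoint, and positive definite at the end. Hence $\mathcal L_P\succ0$.

Conversely, suppose $\mathcal L_P\succ0$. Then $\mathcal L\succ0$ along $(P,1)\to(k_0P,1)\to(k_0P,0)$. By Perron–Frobenius, the spectral radius never equals one on this path. It is below one at the end, so $P$ is stable. $\square$

### A.2 Proof of Proposition 1

By (4) and (9), $\mathcal L_P$ acts on the diagonal entries $\tilde\Sigma_{jj}$ through the matrix
$${\rm diag}\big(h_j(2-b_Sh_j)\big)-\frac1S(h_jh_k)_{j,k}.$$
This matrix is positive definite exactly when all $b_Sh_j<2$ and $\tau<S$. Each off-diagonal entry is multiplied by a number that is at least $h_j+h_k-b_Sh_jh_k$, which is then positive.

At a stable $P$, the equation gives $\tilde\Sigma=\omega(2-b_S\tilde H)^{-1}$ with $S\omega=\sigma^2+{\rm Tr}[H\Sigma]=\sigma^2+\omega\tau$. Thus $\omega=\sigma^2/(S-\tau)$. $\square$

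### A.3 Two Lemmas

**Lemma 1.** *If $P$ is stable, then $2P\succ bH$, so $p_i>bH_{ii}/2$. Moreover,*
$${\rm Tr}[(2-b\tilde H)\tilde\Sigma]={\rm Tr}[H^{-1}C],\tag{10}$$
$$2{\rm Tr}[H\Sigma]=b\,{\rm Tr}\tilde J+(1-b){\rm Tr}\tilde C,\qquad{\rm Tr}[(2-b\tilde H)\tilde J]\le\tfrac2b{\rm Tr}\tilde C,\tag{11}$$
$$1/\max_ip_i\ \lesssim\ (1-\kappa){\rm Tr}\Sigma\ \lesssim\ 1.\tag{12}$$

*Proof.* We saw that stability implies $h_j<2/b$. The diagonal of (9) reads $h_j(2-bh_j)\tilde\Sigma_{jj}=\tilde C_{jj}$. Together with $\tilde J_{jj}=h_j^2\tilde\Sigma_{jj}+\tilde C_{jj}$, this gives the two identities. It also gives $(2-bh_j)\tilde J_{jj}=(2+(1-b)h_j)\tilde C_{jj}\le\frac2b\tilde C_{jj}$.

The upper bound in (12) follows from $(1-\kappa)\langle\Sigma,\mathcal A_P\Sigma\rangle\le\langle\Sigma,C_0\rangle$ and the lower bound on $p_i$.

For the lower bound, note that $\kappa>0$, because small multiples of $P$ are unstable. The matrix $\kappa P$ is unstable and is a limit of stable matrices, so its map $\mathcal T$ has spectral radius one. Perron–Frobenius gives a nonzero $Y\succeq0$ with $\mathcal B_PY=\kappa\mathcal A_PY$. Then
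$$\langle Y,C_0\rangle=\langle\mathcal L_PY,\Sigma\rangle=(1-\kappa)\langle\mathcal A_PY,\Sigma\rangle,$$
and $C_0\succ0$ finishes the proof. $\square$

**Lemma 2.** *If the frozen chain at $P$ has a stationary law with finite second moments, then $P$ is stable.*

*Proof.* Stationarity gives $\mathbb Em=0$ and $\mathbb Em=H\,\mathbb Ew$, so the law is centered. Its second moment satisfies $Q=\mathcal TQ+N$. In the coordinates of A.1, $N={\rm diag}(N_0,0)$ with $N_0\succ0$. The PSD matrix $\mathcal TN$ has lower diagonal block $N_0$, so $N+\mathcal TN\succ0$.

Let $Y\succeq0$ be a Perron eigenvector of the adjoint of $\mathcal T$, with eigenvalue $\varrho$. Then $(1+\varrho)\langle Y,N\rangle=\langle Y,N+\mathcal TN\rangle>0$. Hence $(1-\varrho)\langle Y,Q\rangle=\langle Y,N\rangle>0$, and $\varrho<1$. $\square$

## B A Moment Bound Uniform in $\beta_2$

In this section, $c$ and $K$ may depend on the problem and on $\lambda,\mu,S$. They do not depend on $\epsilon$ or the initialization. A prime denotes the next state, $g$ is the next gradient, and $\mathbb E_{\rm B}$ averages over the next batch. Define
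$$s^2=1+\|w\|^2,\qquad u_i=\frac{m_i}{\sqrt{v_i}},\qquad\bar v_i=v_i+\epsilon s^2,\qquad q_i=\frac{\epsilon s^2}{\bar v_i},$$
$$W=s+\sum_i\left(\sqrt{v_i}+\frac1{v_i}+u_i^2+\frac{s^2}{\bar v_i}\right).$$

**Lemma 3.** *There are $\epsilon_0,K>0$ such that, for $\epsilon\le\epsilon_0$ and every initial state,*
$$\limsup_{\rho\uparrow1}\ (1-\rho)\sum_{t\ge0}\rho^t\,\mathbb EW_t\le K.$$

The logarithmic telescoping and the surrogate $\bar v$ below follow Ward et al. (2019) and Défossez et al. (2022). Step 3 controls spikes in which $v$ changes by a constant factor in one iteration.

*Proof.* Take $\epsilon\le(1-\mu)/2$. Assumption 1 gives $\mathbb E_{\rm B}g_i^2\ge cs^2$ and $\mathbb E_{\rm B}\|g\|^4\le Ks^4$. By the Paley–Zygmund inequality, there is a $c_0\in(0,1)$ with
$$\Pr\nolimits_{\rm B}(g_i^2\ge c_0s^2)\ge c_0.\tag{13}$$
For $k\in\{\frac12,1\}$, (13) and Jensen's inequality give, respectively,
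$$\mathbb E_{\rm B}\frac{g_i^2}{(v_i')^k}\ge c\frac{s^2}{\bar v_i^k},\qquad\mathbb E_{\rm B}\frac{g_i^2}{v_i'}\le K\frac{s^2}{\bar v_i}.\tag{14}$$
With $\bar\mu=2\mu/(1+\mu)<1$, convexity of the square and $v'\ge(1-\epsilon)v$ give
$$\frac{(m_i')^2}{(v_i')^k}\le\bar\mu\frac{m_i^2}{v_i^k}+\frac{g_i^2}{(v_i')^k}.\tag{15}$$
Since $g_i^2/v_i'\le1/\epsilon$, we have $|u_i|\le K/\sqrt\epsilon$ from some deterministic time $t_0$ on. In particular, $\|w_t\|$ grows at most linearly and $\mathbb Ev_t$ at most polynomially.

Write $[F]=(1-\rho)\sum_{t\ge0}\rho^t\,\mathbb EF_{t_0+t}$. All averages used below are finite, and
$$[F'-F]=\frac{1-\rho}\rho\left([F]-\mathbb EF_{t_0}\right).\tag{16}$$
Thus $[F-F']\le o(1)$ as $\rho\uparrow1$ whenever $F\ge0$. We suppress additive $o(1)$ terms.

*Step 1: normalized gradients.* By (13),
$$\mathbb E_{\rm B}\frac1{v_i'}\le\frac1{(1-\epsilon)v_i}\left(1-\frac{c_0^2\epsilon}{v_i+c_0\epsilon}\right).$$
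For $\epsilon\le c_0/4$ this is at most $(1-\epsilon)/v_i+K\epsilon$, as one sees by separating the cases $v_i\le c_0^2/4$ and $v_i>c_0^2/4$. Hence $[1/v_i]\le K$.

Next,
$$\epsilon g_i^2/v_i'=1-(1-\epsilon)v_i/v_i'\le\log(v_i'/v_i)+2\epsilon.$$
Since $[\log v_i]\le\log[v_i]=O(\log\frac1{1-\rho})$, (16) gives $[g_i^2/v_i']\le2$. By (14) and (15),
$$[1/v_i]+[u_i^2]+[(u_i')^2]\le K,\qquad[q_i]\le K\epsilon.\tag{17}$$

*Step 2: reduction to the dissipation.* Put
$$\mathcal D=\sum_i\frac{(Hw)_i^2}{\sqrt{\bar v_i}},\qquad V=\sum_iv_i,\qquad\bar V=V+\epsilon s^2.$$
By Jensen's inequality, $\mathbb E_{\rm B}\sqrt{V'}\le(1-\frac\epsilon2)\sqrt V+K\epsilon s^2/\sqrt{\bar V}$. Also,
$$\frac{s^2}{\sqrt{\bar V}}\le K\mathcal D+\frac1{\sqrt{v_1}},\qquad s\le\frac{s^2}{\sqrt{\bar V}}+\frac{\sqrt V+s}4.$$
These inequalities give $[\sqrt V]+[s]\le K(1+[\mathcal D])$.

Furthermore, $\epsilon g_i^2/\sqrt{v_i'}\le2(\sqrt{v_i'}-\sqrt{v_i})+2\epsilon\sqrt{v_i}$. Once $(1-\rho)/\rho\le\epsilon$, (16) gives $[g_i^2/\sqrt{v_i'}]\le4[\sqrt{v_i}]$. Using (14) and (15) with $k=\frac12$,
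$$[\sqrt V]+[s]+[s^2/\sqrt{\bar v_i}]+[m_i^2/\sqrt{v_i}]\le K(1+[\mathcal D]).\tag{18}$$

*Step 3: spikes.* Let $y=\sqrt\epsilon\,s$ and $\psi(y,v)=y^3/(v+y^2)$. We have $|y'-y|\le K$ and $0\le\partial_y\psi\le3y^2/(v+y^2)$. Therefore
$$\psi(y',v_i')-\psi(y,v_i')\le Kq_i'.$$
Replacing $v_i$ by $(1-\epsilon)v_i$ raises $\psi(y,v_i)$ by at most $2\epsilon y$. Adding $\epsilon g_i^2$ then lowers it, and on the event in (13) lowers it by at least $cyq_i^2$. Hence
$$\mathbb E_{\rm B}\psi(y',v_i')-\psi(y,v_i)\le-cyq_i^2+2\epsilon y+K\,\mathbb E_{\rm B}q_i'.$$
Averaging and using (17),
$$[yq_i^2]\le K\epsilon\left(1+\sqrt\epsilon\,[s]\right).\tag{19}$$

*Step 4: descent.* Let $z=w-\frac{\lambda\mu}{1-\mu}u$. Then
$$z_i'-z_i=-\frac{\lambda}{1-\mu}(u_i'-\mu u_i)=-\lambda\frac{g_i}{\sqrt{v_i'}}+\frac{\lambda\mu}{1-\mu}u_i\left(1-\sqrt{v_i/v_i'}\right),$$
$$L(z')-L(z)\le(Hw)^{\rm T}(z'-z)+K\left(\|u\|^2+\|u'\|^2\right).\tag{20}$$
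We use the elementary bounds
$$\left|1-\sqrt{\frac{v_i}{v_i'}}\right|\le2\epsilon+\frac{\epsilon g_i^2}{v_i'},\qquad\left|\frac{g_i}{\sqrt{v_i'}}-\frac{g_i}{\sqrt{\bar v_i}}\right|\le\frac{|g_i|}{\sqrt{v_i'}}\left(\epsilon+q_i+q_i\frac{g_i^2}{s^2}\right).$$
With (14) and Cauchy–Schwarz, they imply
$$\left|\mathbb E_{\rm B}(z_i'-z_i)+\lambda\frac{(Hw)_i}{\sqrt{\bar v_i}}\right|\le Ke_i,\qquad e_i:=(\epsilon+q_i)\left(|u_i|+\frac s{\sqrt{\bar v_i}}\right).$$

Fix $\delta\in[\epsilon,\frac12]$. If $q_i\le\delta$, then $\bar v_i\le2v_i$ and
$$|(Hw)_i|\,e_i\le2\delta\left(\frac{(Hw)_i^2}{\sqrt{\bar v_i}}+\frac{m_i^2}{\sqrt{v_i}}+\frac{s^2}{\sqrt{\bar v_i}}\right).$$
If $q_i>\delta$, then $e_i\le Kq_i/\sqrt\epsilon$, so $|(Hw)_i|\,e_i\le Kyq_i^2/(\delta\epsilon)$.

Averaging (20) and inserting (17)–(19) gives
$$\lambda[\mathcal D]\le\frac K\delta+K\left(\delta+\frac{\sqrt\epsilon}\delta\right)(1+[\mathcal D]).$$
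Choose $\delta$ small and then $\epsilon_0$ small. This yields $[\mathcal D]\le K$, and (17) and (18) finish the proof. $\square$

### Proof of Theorem 2, parts 1 and 2

Each sublevel set of $W$ lies in a compact subset of the state space that does not depend on $\epsilon$. The time average of a nonnegative sequence over $n\ge2$ steps is at most $e$ times its discounted average with $\rho=1-1/n$. Lemma 3 therefore gives tightness of the time averages. The chain is Feller, so their limit points are stationary.

Let $\pi_\epsilon$ be any stationary law. Apply Lemma 3 to $\min(W,M)$, integrate over an initial state drawn from $\pi_\epsilon$, and use the reverse Fatou lemma. Letting $M\to\infty$ gives $\int W\,d\pi_\epsilon\le K$. This proves part 1.

Let $\pi$ be a limit law. The update is jointly continuous in $\epsilon$ and the state, so $\pi$ is stationary for $\epsilon=0$. That chain keeps $v$ fixed. Hence almost every conditional law of $(w,m)$ given $v$ is stationary for the frozen chain.

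For every fixed $\epsilon'>0$, the bound on $W$ passes to the limit and gives
$$\int\sum_i\left(\frac{m_i^2}{v_i}+\frac{s^2}{v_i+\epsilon's^2}\right)d\pi\le K.$$
Letting $\epsilon'\downarrow0$ shows that almost every conditional law has finite second moments. Lemma 2 and Proposition 2 give part 2. $\square$

## C Averaging Inside the Stable Set

The right side of (8) is smooth on the open set of stable preconditioners. Write $X=(w,m)$ and $G(v)=(J_{ii})_i$.

**Lemma 4.** *Let $v(\cdot)$ solve (8) in the stable set on $[0,T]$. Start (1) from states with $X_0$ bounded and $v_0\to v(0)$ as $\epsilon\to0$. Then $\max_{t\le T/\epsilon}\|v_t-v(\epsilon t)\|\to0$ in probability.*

*Proof.* We use the Poisson-equation method (Benveniste et al., 1990) with slightly more than two moments. Let $\mathcal K$ be a compact neighborhood of the path within the stable set. Constants may depend on $\mathcal K$, $T$ and the bound on $X_0$.

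The update has the form $X_t=M_t(v_t)X_{t-1}+\zeta_t(v_t)$, where the functions $(M_t,\zeta_t)$ are i.i.d. For $v\in\mathcal K$, define
$$\|X\|_v^2=\sum_{t\ge0}\mathbb E\|M_t(v)\cdots M_1(v)X\|^2.$$
These norms are continuous in $v$, and $\mathbb E\|M_1(v)X\|_v^2=\|X\|_v^2-\|X\|^2$. By compactness and dominated convergence, there are $r>0$, $\gamma\in(0,1]$ and $\vartheta<1$ such that
$$\mathbb E\sup_{v'\in\mathcal K,\ \|v'-v\|\le r}\|M_1(v')X\|_{v'}^{2+2\gamma}\le\left(\vartheta\|X\|_v\right)^{2+2\gamma}\qquad(v\in\mathcal K).$$
The supremum allows for the dependence of $v_t$ on the current batch.

Let $t_*$ be the first time that $v_t\notin\mathcal K$ or $\|v_t-v_{t-1}\|>r$. Minkowski's inequality and induction give $\mathbb E[\|X_t\|^{2+2\gamma};t<t_*]\le K$. For $Y_t=1+\|X_{t-1}\|^2+\|g_t\|^2$, it follows that
$$\mathbb E[Y_t^{1+\gamma};t\le t_*]\le K,\qquad\mathbb E\max_{t\le t_*\wedge T/\epsilon}(\epsilon Y_t)^{1+\gamma}\le K\epsilon^\gamma.\tag{21}$$

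For the frozen chain started at $X$, put $F_v(X)=\sum_{t\ge1}(\mathbb Eg_t^2-G(v))$. On polynomials of degree at most two, the frozen transition operator has a simple eigenvalue $1$, and its other eigenvalues lie inside the unit disc. So $F_v$ is a quadratic polynomial whose coefficients are smooth in $v$.

Let $\check X_t=M_t(v_{t-1})X_{t-1}+\zeta_t(v_{t-1})$. For $t<t_*$,
$$g_t^2-G(v_{t-1})=d_t+e_t+F_{v_{t-1}}(X_{t-1})-F_{v_t}(X_t),$$
where
$$d_t=g_t^2+F_{v_{t-1}}(\check X_t)-G(v_{t-1})-F_{v_{t-1}}(X_{t-1}),\qquad e_t=F_{v_t}(X_t)-F_{v_{t-1}}(\check X_t).$$

The variables $d_t1_{t\le t_*}$ are martingale differences bounded by $KY_t$. Burkholder's inequality and (21) give
$$\mathbb E\max_{n\le t_*\wedge T/\epsilon}\Big\|\epsilon\sum_{t\le n}d_t\Big\|^{1+\gamma}\le K\epsilon^\gamma.$$
For $t<t_*$ we have $\|e_t\|\le K\min(r,\epsilon Y_t)Y_t\le K\epsilon^\gamma Y_t^{1+\gamma}$. The telescoping terms, and the single increment at $t_*$, are controlled by the second bound in (21). Consequently,
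$$v_n=v_0+\epsilon\sum_{t\le n}\left(G(v_{t-1})-v_{t-1}\right)+o_{\Pr}(1)$$
uniformly for $n\le t_*\wedge T/\epsilon$.

Gronwall's inequality proves the claim up to this time. Since $v_n$ stays close to the path and all its increments are $o_{\Pr}(1)$, we have $\Pr(t_*\le T/\epsilon)\to0$. $\square$

## D The Slow Flow

In terms of $p$, equation (8) is
$$\dot p_i=\frac{p_i}2(r_i-1),\qquad r_i=\frac{J_{ii}}{\lambda^2p_i^2}.\tag{22}$$
Let $n={\rm Tr}\Sigma$. In this section, $K$ depends only on the problem and $\mu$. By (2),
$${\rm Tr}C\le\frac KS(1+n),\qquad{\rm Tr}J\le K(1+n).\tag{23}$$

**Lemma 5.** *Consider a maximal solution of (22) in the stable set.*

1. *From some time in its interval of existence on, $1-\kappa\lesssim\lambda^{-2}$.*
2. *In cases (A)–(C), it exists for all positive times. Eventually $n\lesssim1+\lambda^2$ and $p_i\lesssim1+\lambda^{-1}$.*

*Proof.* If $n$ stays bounded, then so do $J$ and $v$. By Lemma 1, the solution then stays in a compact subset of the stable set and is global.

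Define $\Psi=\langle C_0,\mathcal L_P^{-1}C_0\rangle=\langle C_0,\Sigma\rangle$, so that $n\lesssim\Psi\lesssim n$. Self-adjointness gives $\partial\Psi=-\langle\Sigma,(\partial\mathcal L_P)\Sigma\rangle$. Hence $a_i:=-p_i\partial_{p_i}\Psi$ equals $a_i^0+a_i^1$, where
$$a_i^0=2(\tilde\Sigma\tilde H\tilde\Sigma)_{ii}=2p_i(\Sigma H\Sigma)_{ii}\ge0,\qquad a_i^1=\frac{2\mu}{1-\mu^2}\left(\tilde\Sigma\tilde H^2\tilde\Sigma-\tilde H\tilde\Sigma^2\tilde H\right)_{ii}.$$
The $a_i^1$ sum to zero. With $A=\sum_ia_i^0$,
$$2\dot\Psi=A-\sum_ia_ir_i.\tag{24}$$

*Part 1.* Lemma 1 and (23) give $A\ge n^2/K$, $\sum_i|a_i|\le KA$ and $r_i\le K(1+n)/\lambda^2$. So there is a $c>0$ such that, for large $\lambda$, we have $\dot\Psi\gtrsim\Psi^2$ whenever $\Psi\le c\lambda^2$.

A solution that stayed below this level would be global and have $\Psi\to\infty$, which is impossible. Thus $\Psi$ reaches the level and stays above it. Now apply (12). For bounded $\lambda$, the claim follows from $\kappa>0$.

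*Part 2.* Suppose $n\ge1$. By (10) and (23), ${\rm Tr}\tilde\Sigma\le Kn$, so $A\le Kn^2$. Choose $i_*$ with $\Sigma_{i_*i_*}\ge n/D$. Then
$$p_{i_*}\le\frac{{\rm Tr}\tilde\Sigma}{\Sigma_{i_*i_*}}\le K,\qquad\tilde\Sigma_{i_*i_*}\ge\frac nK,\qquad a_{i_*}^0\ge\frac{n^2}K.$$
We claim that
$$\lambda^2\sum_ia_ir_i\gtrsim n^3.\tag{25}$$

In case (A), all $a_i^1$ vanish. They also vanish in case (B), because $\tilde\Sigma$ commutes with $\tilde H$ by Proposition 1. Assumption 1 gives $J_{i_*i_*}\gtrsim n$, so the term $i_*$ proves (25).

In case (C), (10) and (23) give
$$\|(2-b\tilde H)\tilde\Sigma\|_F^2\le2\|\tilde\Sigma\|\,{\rm Tr}[(2-b\tilde H)\tilde\Sigma]\le Kn^2/S.$$
Thus $\tilde H\tilde\Sigma$ and $\tilde\Sigma\tilde H$ are both within $Kn/\sqrt S$ of $\frac2b\tilde\Sigma$. It follows that $|a_i^1|\le Kn^2/\sqrt S$ and
$$\frac{J_{i_*i_*}}{p_{i_*}}\ge(\tilde H\tilde\Sigma\tilde H)_{i_*i_*}\ge\frac4{b^2}\tilde\Sigma_{i_*i_*}-\frac{Kn}{\sqrt S}.$$
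Since $\lambda^2r_i\le Kn$ for all $i$, the left side of (25) is at least $n^3/K-Kn^3/\sqrt S$. This proves (25) for $S\ge S_0$.

By (24) and (25), $\dot\Psi\le-1$ whenever $\Psi$ exceeds a fixed multiple of $1+\lambda^2$. So $n$ is bounded, the solution is global, and eventually $n\lesssim1+\lambda^2$. By (8) and (23), eventually $v_i\lesssim1+\lambda^2$ as well. $\square$

### Proof of Theorem 2, part 3, and of Theorem 3

By Skorokhod's representation, couple the stationary initial states so that they converge almost surely. By Theorem 2(2), the limiting preconditioner is stable, so Lemma 4 applies conditionally on the initial states.

The limiting solution reaches $1-\kappa\lesssim\lambda^{-2}$ at a finite time, by Lemma 5(1). After doubling the constant, continuity of $\kappa$ and Fatou's lemma give Theorem 2(3).

In cases (A)–(C), the flow is global. Since $v_0$ and $v_{\lfloor T/\epsilon\rfloor}$ have the same law, Lemma 4 shows that **the law of $P$ under a limit law is invariant for (22)**.

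A set that every trajectory eventually enters and never leaves has full measure under an invariant probability. So the bounds of Lemma 5 hold almost surely. With Lemma 1, they show that the law of $P$ has compact support in the stable set. For $\lambda\ge1$, they and (12) give (6). $\square$

Invariance and compact support also give
$$\mathbb E\,\frac{d}{dt}f(P)=0\tag{26}$$
for every smooth $f$ on the stable set, where the derivative is taken along (22).

## E The Selected Preconditioner

### E.1 Proof of Theorem 4

Assume one of (A)–(C), and put $Z=\lambda^{-2}P^{-1}JP^{-1}\succeq0$, so that $Z_{ii}=r_i$. Applying (26) to $\log p_i$ and to $p_i$ gives
$$\mathbb EZ_{ii}=1,\qquad\mathbb E\,{\rm Tr}\tilde J=\lambda^2\,\mathbb E\,{\rm Tr}[PZ]=\lambda^2\,\mathbb E\,{\rm Tr}P.\tag{27}$$
So $\mathbb EZ$ is feasible for the max-cut relaxation. By Lemma 1, $Y=2P-bH\succ0$, so $P$ is feasible for (7).

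By (11), ${\rm Tr}[YZ]=\lambda^{-2}{\rm Tr}[(2-b\tilde H)\tilde J]\le\frac2{b\lambda^2}{\rm Tr}\tilde C$. Therefore
$$0\le2\,\mathbb E\,{\rm Tr}P-b\,{\rm SDP}(H)\le\mathbb E\,{\rm Tr}[YZ]\le\frac2{b\lambda^2}\mathbb E\,{\rm Tr}\tilde C.\tag{28}$$
In words, the minibatch noise bounds the duality gap.

Since $\tilde C\preceq\tilde J$, (11) gives $2{\rm Tr}[H\Sigma]\le{\rm Tr}\tilde J$. With (23), (27) and $p_i>bH_{ii}/2$,
$$\mathbb E\,{\rm Tr}\tilde C\le\frac KS\left(1+\lambda^2\,\mathbb E\,{\rm Tr}P\right).$$
For large $S$, inserting this into (28) gives $\mathbb E\,{\rm Tr}P=O(1)$. Hence $\mathbb E\,{\rm Tr}\tilde C=O(1/S)$ and $\mathbb E\,{\rm Tr}P={\rm Tr}P^\infty+O(1/S)$.

By (11) and (27),
$$4\,\mathbb EL=b\lambda^2\,\mathbb E\,{\rm Tr}P+(1-b)\,\mathbb E\,{\rm Tr}\tilde C.\tag{29}$$
This proves both claims about the loss.

Finally, let $Z^*$ solve the relaxation. Complementary slackness gives $(2P^\infty-bH)Z^*=0$, so $2(p_i-p_i^\infty)=(YZ^*)_{ii}$. Factoring $YZ^*$ through $Y^{1/2}(Z^*)^{1/2}$ gives $(YZ^*)_{ii}^2\le Y_{ii}{\rm Tr}[YZ^*]$. Since ${\rm Tr}[YZ^*]=2({\rm Tr}P-{\rm Tr}P^\infty)$,
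$$\|P-P^\infty\|_F^2\le{\rm Tr}P\,\left({\rm Tr}P-{\rm Tr}P^\infty\right)$$
for every feasible $P$. This proves uniqueness of $P^\infty$, and Cauchy–Schwarz gives the rate $S^{-1/2}$. $\square$

### E.2 Proof of Theorem 1

Here $b_S=1+1/S$. By (2), (4) and A.2,
$$\tilde J=2\omega\tilde H(2-b_S\tilde H)^{-1},\qquad S\omega=\sigma^2+\omega\tau.$$
Let $\tau_i=[\tilde H(2-b_S\tilde H)^{-1}]_{ii}$. Then $\sum_i\tau_i=\tau$ and $\lambda^2p_ir_i=2\omega\tau_i$.

Treat the label noise as one more coordinate by setting
$$p_0=\frac{2\sigma^2}{\lambda^2},\qquad r_0=1,\qquad N=\sum_{i=0}^Dp_i,\qquad\bar r=\frac1N\sum_{i=0}^Dp_ir_i.$$
The self-consistency equation for $\omega$ becomes $2S\omega=\lambda^2N\bar r$.

Let $\Phi$ be the barrier term in (5), and let $Q=(I-b_S\tilde H/2)^{-1}$. Then $p_i\partial_{p_i}\Phi=1-Q_{ii}=-b_S\tau_i$. Consequently,
$$\partial_{p_i}U=\frac{S+1}N\left(1-\frac{r_i}{\bar r}\right).$$
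Using $r_0=1$ and $\sum_{i=0}^Dp_i(r_i-\bar r)=0$, we obtain along (22)
$$\dot U=-\frac{S+1}{2N\bar r}\sum_{i=0}^Dp_i(r_i-\bar r)^2.$$
By (26), under any limit law all the $r_i$ equal $r_0=1$ almost surely. So $P$ is almost surely a stable critical point of $U$.

It remains to show that $U$ is strictly convex in $\log p$. Its domain is convex in these variables, because
$$\max_jh_j=\max_{\|a\|=1}\sum_ie^{-\log p_i}(H^{1/2}a)_i^2$$
is convex. The first term of (5) is strictly convex since $\sigma>0$. The Hessian of $\Phi$ has entries $Q_{il}^2-\delta_{il}Q_{ii}$. It is the entrywise product of the PSD matrices $Q$ and $Q-I$, hence PSD by Schur's theorem.

Thus $U$ has at most one critical point, which is its minimizer. Limit laws exist, so this point exists and is stable. Theorem 2(2) identifies the law of $(w,m)$, and (29) gives the loss. $\square$

### E.3 Proof of Corollary 1

Stability gives $\beta(\lambda)\ge2$. Take any sequence $\lambda\to\infty$. By Lemmas 1 and 5, along a subsequence $P^*\to\hat P\succ0$ with $\kappa(\hat P)=1$. The inequality $\tau<S$ implies $2-b_Sh_j>2/(1+b_SS)$. So $2\hat P\succ b_SH$, and Proposition 1 gives $\tau(\hat P)=S$.

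Form $\tilde H$ at $\hat P$. Put $Y=(2-b_S\tilde H)^{-1}\succ0$ and $|w|^2=w^{\rm T}\hat P^{1/2}Y\hat P^{1/2}w$. Let $H_{\rm B}$ be the batch Hessian and $M(P)=I-P^{-1}H_{\rm B}$. We have
$$Y-2\tilde HY+b_S\tilde HY\tilde H+\frac{\tau(\hat P)}S\tilde H=Y.$$
By (4), this says that $\mathbb E|M(\hat P)w|^2=|w|^2$ for all $w$.

For $w\ne0$, the variable $|M(\hat P)w|$ is unbounded and hence not constant. Fix $k>2$. Strict Jensen inequalities and compactness of the unit sphere give $\delta_1,\delta_k>0$ with
$$\mathbb E|M(P)w|\le(1-\delta_1)|w|,\qquad\mathbb E|M(P)w|^k\ge(1+\delta_k)|w|^k$$
for all $w$ and all $P$ near $\hat P$.

The first inequality makes the chain with $\hat\xi$ removed converge to zero almost surely. The set of limit points $\hat P$ is compact, so a single $\delta$ works in the corollary.

The label-noise term is centered given the inputs and $w$. If the stationary $k$-th moment were finite, conditional Jensen would give $\mathbb E|w|^k\ge(1+\delta_k)\mathbb E|w|^k$. This is impossible because $\Sigma\ne0$. Hence $\limsup_{\lambda\to\infty}\beta(\lambda)\le k$ for every $k>2$. $\square$
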